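# DISTURBANCE REJECTION IN DISTRIBUTED OPTIMIZATION WITH MEASURED GRADIENTS: THE EXACT DIMENSION-FREE RADIUS

Claude

*Autonomous unpublished manuscript*

This paper determines how closely disturbed nabla fractional agents can approach the solution of a distributed optimization problem. Each input is chosen before the current state is measured, and each objective and its gradient are measured only at the actual state of the agent. Let the graph be strongly connected, let the $i$th objective be $m_i$-strongly convex and $l_i$-smooth on $\mathbb R^n$, $n\ge2$, and let the unpredictable part of the $i$th disturbance be bounded by $\delta_i$. Define $\rho$ by $\sum_i(l_i+m_i)\rho=\sum_i(l_i-m_i)\sqrt{\rho^2+\delta_i^2}$. The best uniform ultimate bound for agent $i$, over all deterministic controllers, is shown to lie between $\delta_i+\rho\sqrt{1-1/n}$ and $\delta_i+\rho\sqrt{1-1/(n+1)}$. A linear distributed algorithm attains the dimension-free value $\delta_i+\rho$. Under Gaussian noise its limiting mean square error is at most $\delta_i^2+\rho^2$, and no controller does essentially better in the worst case before a time exponential in $n$. For one agent in high dimension, the exact minimax error at every step is also found, with nearly matching bounds for complete graphs with equal constants.

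*Keywords:* distributed optimization, nabla fractional difference, disturbance rejection, minimax error, oracle complexity

*Classification:* 68W15, 26A33, 90C25, 90C60, 93C73

## 1. INTRODUCTION

Distributed optimization is often carried out by physical agents, whose motion is disturbed. When the disturbance has a known model, it can be removed completely. [15] did so with an internal model, and [13] with an observer and an optimal signal generator. When only a bound is known, the usual conclusion is convergence to some neighborhood of the optimum, as [16] proved for an algorithm with integral feedback.

Active disturbance rejection control [7] estimates the disturbance without a model and compensates for it. [6] applied this idea to distributed optimization in continuous time. Zeng, Wei, Zhou and Yue [17] applied it to nabla fractional agents, using gradients evaluated at the disturbed states. They showed that the agents reach a domain around the optimum, with a radius given by an unspecified constant, and proposed directed graphs, random noise and nonlinear feedback for further study. Their result raises a basic question: how small can this domain be made by any observer and any feedback?

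The closest earlier results concern centralized optimization. [3, 4] observed that a gradient taken at distance $\delta$ from the intended point is an inexact oracle. Their analysis gives the gradient method an error of order $\sqrt\kappa\,\delta$, where $\kappa$ is the condition number. They also showed that acceleration accumulates errors, with lower bounds for a larger oracle class that includes nonsmooth functions. [1] computed worst cases of methods with inexact proximal steps, and [12] studied perturbations of the gradient itself. Without disturbances, [5, 14] found the exact minimax distance to the optimum after each number of steps. These works do not determine the optimal error when the evaluation point is displaced and the displacement is observed afterwards.

This paper answers the question for smooth strongly convex objectives measured at the agents' states, and for deterministic controllers that act before the current state is known. The contributions are as follows.

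- On every strongly connected digraph, the optimal dimension-free radius is exactly $\delta_i+\rho$. In each dimension $n\ge2$ the radius is determined up to $O(\rho/n^2)$ (Theorem 3.6). For equal constants, $\rho=\delta(\kappa-1)/(2\sqrt\kappa)$. The fractional order has no influence.
- A linear algorithm attains $\delta_i+\rho$ (Theorem 3.2). Under Gaussian noise its limiting error cannot be essentially improved for an exponentially long time in $n$ (Theorem 3.5).
- For one agent in high dimension, a convex program gives the exact minimax error at every step and an optimal algorithm, extending [5, 14] to disturbed dynamics. For complete graphs with equal constants, the two bounds differ only by a factor $\sqrt2$ in the disturbance level (Theorem 3.8).

The model is set up in Section 2 and the results are proved in Section 3. Two examples follow in Section 4, and open questions in Section 5.

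## 2. PRELIMINARY

This section fixes the notation, the standard tools and the class of controllers.

### 2.1. Nabla fractional calculus

Let $\alpha\in(0,1]$ and take $0$ as the initial instant. The Caputo nabla difference is

$$\nabla^\alpha x(k)=\sum_{j=0}^{k-1}(-1)^j\binom{\alpha}{j}\,[x(k-j)-x(0)]=:x(k)-\mathcal Px(k),\qquad k\ge1. \tag{1}$$

The numbers $(-1)^{j+1}\binom\alpha j$, $j\ge1$, are nonnegative and sum to one. Hence $\mathcal Px(k)$ is a convex combination of $x(0),\dots,x(k-1)$.

### 2.2. Convexity and smoothness

A function is $l$-smooth if its gradient is $l$-Lipschitz. The following facts are standard. See [2] for the convex analysis and [9] for inequality (2).

**Lemma 2.1.** (a) For $0<m<l$, a function $f$ is $m$-strongly convex and $l$-smooth if and only if $f=\frac{l+m}{4}\|\cdot\|^2+\frac{l-m}2\varphi$ with $\varphi$ 1-smooth.

(b) Every 1-smooth $\varphi$ satisfies

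$$\varphi(x)-\varphi(y)\le\tfrac12\langle\nabla\varphi(x)+\nabla\varphi(y),x-y\rangle+\tfrac14\|x-y\|^2-\tfrac14\|\nabla\varphi(x)-\nabla\varphi(y)\|^2. \tag{2}$$

(c) Let $F:\mathbb R^n\to\mathbb R$ be 1-strongly convex and $\lambda>0$. The Moreau envelope $F^\lambda(y)=\min_x\{F(x)+\|x-y\|^2/(2\lambda)\}$ is $\frac1{1+\lambda}$-strongly convex and $\frac1\lambda$-smooth, and has the same minimizer as $F$. Its gradient is $(y-x)/\lambda$, where the proximal point $x$ attains the minimum.

**Lemma 2.2.** (Jung [8]) A subset of $\mathbb R^n$ of diameter $D$ lies in a closed ball of radius $D\sqrt{n/(2n+2)}$.

### 2.3. Graph theory

The $N\ge1$ agents communicate along a digraph $\mathcal G$. If $\mathcal G$ is strongly connected, every arc lies on a cycle. Averaging the identity with the permutation matrices of these cycles gives an irreducible doubly stochastic matrix $W$, with positive diagonal, that uses only arcs of $\mathcal G$. Every such matrix satisfies $\lambda_W:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

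### 2.4. Problem description

As in [17], the agents obey

$$\nabla^\alpha x_i(k)=u_i(k)+q_i(k),\qquad x_i(k)\in\mathbb R^n, \tag{3}$$

with given initial states, and seek the minimizer $x^*$ of $\sum_{i=1}^Nf_i$. Fix known numbers $\theta\in[0,1]$ and $\delta_i\ge0$, with the $\delta_i$ not all zero. Let $q_i(0)=0$ and put

$$d_i(k)=(1-\theta)q_i(k)+\theta\nabla^\alpha q_i(k).$$

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $f_i$ is $m_i$-strongly convex and $l_i$-smooth, with known constants $0<m_i<l_i$.

**Assumption 3.** $\|d_i(k)\|\le\delta_i$ for all $i$ and $k\ge1$.

**Assumption 3′.** The $d_i(k)$ are independent Gaussian vectors with mean zero and covariance $\delta_i^2I_n/n$.

Assumptions 1 and 2 hold throughout. The choice $\theta=0$ describes bounded disturbances or white noise. With $\theta=1$, Assumption 3 describes a bounded fractional difference. The class used in [17] is treated in Corollary 3.7.

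At each step $k\ge1$, agent $i$ first applies $u_i(k)$. It then measures $x_i(k)$, $f_i(x_i(k))$ and $\nabla f_i(x_i(k))$, and sends a message to its neighbors. A *controller* is any deterministic rule that produces inputs and messages from the information received so far. It may be nonlinear and time-varying, with unlimited memory. Under Assumption 3′ it is taken to be measurable. All lower bounds below remain true if every measurement is shared immediately with all agents.

The *optimal radius* of agent $i$ is its best uniform ultimate bound,

$$\mathcal R_i=\inf_{\text{controllers}}\ \sup_{G>0}\ \limsup_{k\to\infty}\ \sup_{f,q}\ \|x_i(k)-x^*\|. \tag{4}$$

The last supremum is over Assumptions 2 and 3, subject to $\max_j\|\nabla f_j(0)\|\le G$.

**Remark 2.3.** The protocol of [17] is implicit, since $u_i(k)$ depends on $x_i(k)$. If such algebraic loops are allowed, high gain makes the effect of a bounded disturbance arbitrarily small. The lower bounds here concern sampled controllers, which contain no such loop.

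Write $c_i=(l_i+m_i)/2$ and $s_i=(l_i-m_i)/2$, and define $\rho>0$ by

$$\sum_{i=1}^Nc_i\,\rho=\sum_{i=1}^Ns_i\sqrt{\rho^2+\delta_i^2}. \tag{5}$$

After division by $\rho$, the right side decreases strictly from $+\infty$ to $\sum s_i<\sum c_i$. So the root is unique and depends continuously on the $\delta_i$.

## 3. MAIN RESULTS

An observer and an algorithm are constructed first. Their optimality is proved next, and the finite horizon is treated last.

### 3.1. The design of the observer

Once $x_i(t)$ is measured, (3) gives $q_i(t)$. Before step $k$, agent $i$ can therefore compute $\hat q_i(k)=\theta\,\mathcal Pq_i(k)$. Every input can be written as

$$u_i(k)=p_i(k)-\mathcal Px_i(k)-\hat q_i(k), \tag{6}$$

where $p_i(k)$ is called the *aim point*.

**Lemma 3.1.** Choosing $u_i(k)$ is equivalent to choosing $p_i(k)$, and

$$x_i(k)=p_i(k)+d_i(k). \tag{7}$$

Every sequence $d_i$ arises from exactly one disturbance $q_i$.

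*Proof.* The last two terms of (6) are known before step $k$. By (1), $d_i(k)=q_i(k)-\hat q_i(k)$, which determines $q_i$ recursively from $d_i$. Substituting (6) into (3) gives (7). □

### 3.2. Algorithm construction

The observer error $d_i(k)$ becomes known too late to correct the state, but in time to correct the gradient. Put

$$t_i=\frac{\rho}{\sqrt{\rho^2+\delta_i^2}},\qquad h_i=c_i-s_it_i .$$

Choose $\gamma_k>0$ with $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Starting from $p_i(1)=0$, apply (6) with

$$\begin{cases}g_i(k)=\nabla f_i(x_i(k))-h_i\,[x_i(k)-p_i(k)],\\ p_i(k+1)=\sum_jW_{ij}\,p_j(k)-\gamma_k\,g_i(k).\end{cases} \tag{8}$$

The second line is the consensus gradient step of [10]. The algorithm sends one vector per step and uses no objective values.

**Theorem 3.2.** For every $n\ge1$ and $G>0$, algorithm (8) has the following properties, uniformly over objectives with $\max_j\|\nabla f_j(0)\|\le G$.

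(a) Under Assumption 3, $\limsup_k\|x_i(k)-x^*\|\le\delta_i+\rho$, uniformly in the disturbance.

(b) Under Assumption 3′, $\limsup_k\mathbb E\|x_i(k)-x^*\|^2\le\delta_i^2+\rho^2$.

*Proof.* Omit $k$, and put $e_i=p_i-x^*$ and $g_i^*=\nabla f_i(x^*)$. By Lemma 2.1(a) and (7),

$$g_i-g_i^*=c_ie_i+s_it_id_i+\xi_i,\qquad\|\xi_i\|\le s_i\|e_i+d_i\|.$$

Young's inequality gives $\langle\xi_i,e_i\rangle\ge-\frac{s_i}2\left(t_i\|e_i+d_i\|^2+\|e_i\|^2/t_i\right)$. The terms in $\langle d_i,e_i\rangle$ cancel, so

$$\langle g_i-g_i^*,e_i\rangle\ge a_i\|e_i\|^2-b_i\|d_i\|^2,\qquad a_i=c_i-\tfrac{s_i}2\big(t_i+t_i^{-1}\big),\quad b_i=\tfrac{s_it_i}2. \tag{9}$$

Equation (5) says that $\sum c_i=\sum s_i/t_i$. Thus the mean $\bar a$ of the $a_i$ satisfies

$$N\bar a=\sum_ib_i\,(t_i^{-2}-1)=\rho^{-2}\sum_ib_i\delta_i^2>0. \tag{10}$$

Let $e,d,g,g^*$ be the stacked vectors, on which $W$ acts blockwise. Let $\bar e$ be the mean of the $e_i$, and put $\tilde e_i=e_i-\bar e$ and $Z=1+\|e\|+\|d\|$. Below, $C$ denotes constants depending only on $G$, $W$ and the $m_j,l_j,\delta_j$. One has $\|g\|\le CZ$ and

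$$\Big|\sum_i(a_i-\bar a)\|e_i\|^2\Big|=\Big|\sum_i(a_i-\bar a)\big(\|e_i\|^2-\|\bar e\|^2\big)\Big|\le CZ\|\tilde e\|.$$

Since $\sum g_i^*=0$, inequality (9) yields

$$\langle We,g\rangle=\langle e,g-g^*\rangle+\langle\tilde e,g^*\rangle+\langle(W-I)\tilde e,g\rangle\ge\bar a\|e\|^2-\sum_ib_i\|d_i\|^2-CZ\|\tilde e\|.$$

Also $\|We\|^2\le\|e\|^2-(1-\lambda_W^2)\|\tilde e\|^2$. Expand $\|We-\gamma_kg\|^2$ and absorb the term $C\gamma_kZ\|\tilde e\|$ by Young's inequality. This gives

$$\|e(k+1)\|^2\le(1-2\bar a\gamma_k)\|e\|^2+2\gamma_k\sum_ib_i\|d_i\|^2+C\gamma_k^2Z^2.$$

Let $V_k$ be the supremum over admissible instances of $\|e(k)\|^2$ in case (a), and of $\mathbb E\|e(k)\|^2$ in case (b). Each $V_k$ is finite. By (10), for large $k$,

$$V_{k+1}\le(1-2\bar a\gamma_k+C\gamma_k^2)V_k+2\bar a\gamma_kN\rho^2+C\gamma_k^2 .$$

Hence $\limsup V_k\le N\rho^2$. Next, $\|\tilde e(k+1)\|\le\lambda_W\|\tilde e(k)\|+C\gamma_kZ$, so $\tilde e(k)\to0$ uniformly, in mean square in case (b).

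Finally, $\|e_i\|\le\|e\|/\sqrt N+\|\tilde e\|$. Both claims follow from (7), using in (b) that $d_i(k)$ is independent of $e_i(k)$. □

**Remark 3.3.** For equal constants, $h_i=2ml/(m+l)$ is the harmonic mean of $m$ and $l$. If $\nabla f_i$ could be evaluated at $p_i(k)$, the radius would be $\delta_i$. So $\rho$ is the price of measuring at the disturbed state, and it is shown next that this price must be paid.

### 3.3. Optimality of the radius

The idea is to build objectives that have different minimizers but coincide outside a thin tube, which the disturbance prevents the agents from entering.

Let $2\le\nu\le n$, and let $v_1,\dots,v_\nu$ be the unit vertices of a regular simplex. Thus $\sum v_j=0$ and $\|v_j-v_{j'}\|^2=2\nu/(\nu-1)$ for $j\ne j'$. Let $\mathcal S$ be the orthogonal complement of their span, of dimension $n-\nu+1$. Write $y_{\mathcal S}$ for the projection of $y$ onto $\mathcal S$.

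**Lemma 3.4.** For $r>0$ and $\Delta\ge0$ there are 1-smooth functions $\varphi_1,\dots,\varphi_\nu$ whose values and gradients coincide wherever $\|y_{\mathcal S}\|\ge\Delta$, and such that

$$\nabla\varphi_j(rv_j)=-\sqrt{r^2+(1-1/\nu)\Delta^2}\;v_j .$$

*Proof.* If $\Delta=0$, take $\varphi_j=-\frac12\|\cdot\|^2$. Otherwise define $b$ and $\lambda>0$ by

$$b=\frac{\nu r^2}{\nu-1}=\frac{\Delta^2}{4\lambda(1+\lambda)},$$

and set

$$Q_j(x)=\tfrac12\|x-rv_j\|^2,\qquad F(x)=\max_jQ_j(x)+\frac{\Delta}{2\lambda}\|x_{\mathcal S}\|-b,\qquad F_j=\max\{F,Q_j\}.$$

These functions are 1-strongly convex. Since $F(rv_j)=0$ and $F_j\ge0$, the minimizer of $F_j$ is $rv_j$.

The function $F$ is the sum of $\frac12\|x_{\mathcal S}\|^2+\frac\Delta{2\lambda}\|x_{\mathcal S}\|$ and a function of $x-x_{\mathcal S}$. If $\|y_{\mathcal S}\|\ge\Delta$, its proximal point $x$ at $y$ therefore satisfies

$$\|x_{\mathcal S}\|=\frac{\|y_{\mathcal S}\|-\Delta/2}{1+\lambda}\ge\frac{\Delta}{2(1+\lambda)}.$$

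Thus $\frac\Delta{2\lambda}\|x_{\mathcal S}\|\ge b$, and $F_j(x)=F(x)$ for all $j$. Because $F_j\ge F$ everywhere, $x$ is also the proximal point of each $F_j$. The envelopes $F_j^\lambda$ consequently have a common value and gradient at $y$.

By Lemma 2.1(a) and (c), the function $\varphi_j=2\lambda(1+\lambda)F_j^\lambda-\frac{1+2\lambda}2\|\cdot\|^2$ is 1-smooth, and $\nabla\varphi_j(rv_j)=-(1+2\lambda)rv_j$. The definition of $\lambda$ gives $(1+2\lambda)^2r^2=r^2+(1-1/\nu)\Delta^2$. □

**Theorem 3.5.** Let $n\ge2$, and fix a controller, an agent $i$ and a step $k\ge1$.

(a) Under Assumption 3, some objectives and disturbances give

$$\|x_i(k)-x^*\|\ge\delta_i+\rho\sqrt{1-1/n}.$$

(b) Under Assumption 3′, if $0<\varepsilon\le\frac12$ and $Nk\le\varepsilon\exp(\varepsilon^2n/8)$, some objectives give

$$\mathbb E\|x_i(k)-x^*\|^2\ge\delta_i^2+(1-\varepsilon)^4\rho^2.$$

In both cases the objectives come from a finite list that does not depend on the controller or on $k$.

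*Proof.* Let $0<\tau\le1$ and $r=\tau\rho\sqrt{1-1/\nu}$. For each agent $a$, take functions $\varphi_{a,j}$ from Lemma 3.4 with $\Delta=\tau\delta_a$. Problem $j$ has the objectives

$$f_{a,j}=\tfrac{c_a}2\|\cdot\|^2+s_a\varphi_{a,j},\qquad a=1,\dots,N.$$

They satisfy Assumption 2. By (5),

$$\sum_a\nabla f_{a,j}(rv_j)=\tau\sqrt{1-1/\nu}\,\sum_a\Big(c_a\rho-s_a\sqrt{\rho^2+\delta_a^2}\Big)v_j=0,$$

so problem $j$ has the minimizer $rv_j$. For a common disturbance, the $\nu$ problems produce identical measurements as long as

$$\|x_a(t)_{\mathcal S}\|\ge\tau\delta_a\quad\text{for all }a. \tag{11}$$

(a) Take $\tau=1$ and $\nu=n$, so that $\mathcal S$ is spanned by a unit vector $e$. Run the controller on problem 1 with $d_a(t)=\delta_ae$ if $\langle p_a(t),e\rangle\ge0$, and $d_a(t)=-\delta_ae$ otherwise. Then (11) always holds, so this disturbance gives the same run for all problems.

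Some $j$ has $\langle p_i(k),v_j\rangle\le0$. For this problem, the components along $v_j$ and $e$ give

$$\|x_i(k)-x^*\|^2\ge r^2+\delta_i^2. \tag{12}$$

Now replace the single value $d_i(k)$ by $-\delta_iv_j$. The aim point $p_i(k)$ is unchanged, and $\langle x^*-x_i(k),v_j\rangle\ge r+\delta_i$.

(b) Take $\tau=1-\varepsilon$ and $\nu=\lceil\varepsilon n\rceil$. The hypothesis forces $\varepsilon^2n\ge1$, so $\nu\ge1/\varepsilon\ge2$ and $r^2\ge(1-\varepsilon)^3\rho^2$. The dimension $n'$ of $\mathcal S$ is at least $(1-\varepsilon)n$.

For a standard Gaussian $\xi\in\mathbb R^{n'}$, a fixed vector $z$ and $u>0$, one has $\mathbb E\exp(-u\|z+\xi\|^2)\le(1+2u)^{-n'/2}$. Markov's inequality with $2u=\varepsilon/(1-\varepsilon)$ gives

$$\mathbb P\big(\|z+\xi\|^2\le(1-\varepsilon)n'\big)\le\exp(-\varepsilon^2n'/4)\le\exp(-\varepsilon^2n/8).$$

Condition on the past and take a union bound over agents and steps. With probability at least $1-\varepsilon$, the run of problem 1 satisfies (11) for all $t<k$. On that event $p_i(k)$ is the same for all problems, and the mean over $j$ of $\|p_i(k)-rv_j\|^2$ is at least $r^2$. Hence some problem has $\mathbb E\|p_i(k)-x^*\|^2\ge(1-\varepsilon)r^2$. The independent term $d_i(k)$ adds $\delta_i^2$. □

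The dimension factor in (a) is almost exact.

**Theorem 3.6.** Under Assumptions 1–3, for every $\alpha\in(0,1]$ and $n\ge2$,

$$\delta_i+\rho\sqrt{1-\frac1n}\ \le\ \mathcal R_i\ \le\ \delta_i+\rho\sqrt{1-\frac1{n+1}}. \tag{13}$$

In particular, $\sup_n\mathcal R_i=\delta_i+\rho$, the radius guaranteed by algorithm (8).

*Proof.* The lower bound is Theorem 3.5(a). The upper bound uses the following claim.

*Let $\varphi,\varphi'$ be 1-smooth, let $x,x'\in\mathbb R^n$, and put $a=\frac12[\nabla\varphi'(x')-\nabla\varphi(x)]$. Suppose each of the two points $\frac12(x+x')\pm a$ is within $\Delta$ of a point where the values and gradients of $\varphi$ and $\varphi'$ agree. Then*

$$\|\nabla\varphi'(x')-\nabla\varphi(x)\|^2\le\|x'-x\|^2+2\Delta^2. \tag{14}$$

To prove it, translate so that $x'=b$ and $x=-b$, and put $\bar g=\frac12[\nabla\varphi'(x')+\nabla\varphi(x)]$. Let $y$ be a point of agreement, with common gradient $\bar g+z$. Add (2) for $\varphi'$ at $(x',y)$ and for $\varphi$ at $(y,x)$:

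$$\begin{aligned}\varphi'(x')-\varphi(x)-2\langle\bar g,b\rangle&\le\langle z,b\rangle-\langle a,y\rangle+\tfrac12\big(\|b\|^2+\|y\|^2-\|a\|^2-\|z\|^2\big)\\&\le\|b\|^2-\|a\|^2+\tfrac12\|y-a\|^2 .\end{aligned}$$

Choose $y$ within $\Delta$ of $a$. Exchanging $(\varphi,x)$ with $(\varphi',x')$ gives the same bound for the negative of the left side. Adding the two bounds gives $\|a\|^2\le\|b\|^2+\Delta^2/2$, which is (14).

Now fix $\varepsilon>0$. Call a family $f_j=\frac{c_j}2\|\cdot\|^2+s_j\varphi_j$, with all $\varphi_j$ 1-smooth, *consistent* if it matches the measurements. The agents first aim at $0$ and relay their measurements to everyone. These data bound $\|\nabla f_j(0)\|$ for every consistent family. They therefore determine a ball containing all points

$$\tfrac12(x+x')\pm\tfrac12\big[\nabla\varphi_j'(x')-\nabla\varphi_j(x)\big],$$

where $x,x'$ are the minimizers for any two consistent families.

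Every agent then aims in turn at the points of a finite $\varepsilon$-net of this ball, and all measurements are relayed. The time needed is bounded in terms of $G$, $\varepsilon$ and the fixed parameters.

For two families that are still consistent, (14) holds for agent $j$ with $\Delta=\delta_j+\varepsilon$. Subtracting their optimality conditions gives

$$\sum_jc_j\|x'-x\|\le\sum_js_j\sqrt{\|x'-x\|^2+2(\delta_j+\varepsilon)^2}.$$

Thus $\|x'-x\|\le\sqrt2\,\rho_\varepsilon$, where $\rho_\varepsilon$ solves (5) with $\delta_j+\varepsilon$ in place of $\delta_j$. By Lemma 2.2, all consistent minimizers lie in a ball of radius $\rho_\varepsilon\sqrt{n/(n+1)}$. From then on the agents aim at its center. Use (7) and let $\varepsilon\to0$. □

**Corollary 3.7.** Let $n\ge2$, and replace Assumption 3 in (4) by the condition $\|\nabla^\alpha q_i(k)\|+\|q_i(k)\|\le M$ of [17]. Let $\rho$ solve (5) with all $\delta_i=M/2$. Then

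$$\sqrt{(1-1/n)\rho^2+M^2/4}\ \le\ \mathcal R_i\ \le\ M/2+\rho\sqrt{n/(n+1)}.$$

*Proof.* The condition implies Assumption 3 with $\theta=\frac12$ and $\delta_i=M/2$, which gives the upper bound.

The disturbance used for (12) lies along $e$. As a scalar it satisfies $q=\frac12(\mathcal Pq\pm M)$. By induction $|q|\le M$ and $|\mathcal Pq|\le M$, so $|q|+|q-\mathcal Pq|=M$. This disturbance is therefore admissible, and (12) gives the lower bound. □

### 3.4. The error after finitely many steps

In this subsection all agents have the same constants $m,l,\delta$, and it is known that $\|x^*\|\le R$. Put $\kappa=l/m$, $\mu=1/\kappa$, and

$$\mathcal K=\{(S,\Pi,H):S,H\ge0,\ \Pi^2\le SH\},\qquad U(\Pi,H)=(1-\mu)\big(\Pi+\delta\sqrt H\big)-\mu H.$$

For $K\ge1$, let $E_K(R,\delta)^2$ be the supremum of $X_K$ over real $X_k,Y_k$ and $(S_k,\Pi_k,H_k)\in\mathcal K$. The constraints are $X_0=R^2$, $Y_K=0$ and, for $k=1,\dots,K$,

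$$X_k+S_k\le X_{k-1},\quad X_k+Y_k\le U_k,\quad Y_k+\Pi_k\le Y_{k-1}+U_k,\quad Y_k\le Y_{k-1}, \tag{15}$$

where $U_k=U(\Pi_k,H_k)$. This is a convex program in $5K$ scalar variables, with value in $[0,R^2]$.

**Theorem 3.8.** Let Assumption 3 hold.

(a) If $n\ge(N+1)(K+1)$, then for every controller and every agent the worst-case value of $\|x_i(K+1)-x^*\|$ is at least $\delta+E_K(R,\delta)$.

(b) Let $\mathcal G$ be complete. Put $\hat\delta=\delta$ if $N=1$, and $\hat\delta=\sqrt2\,\delta$ otherwise. For every $n$, the linear algorithm (19) below, whose coefficients depend on $K$, $R$, $\hat\delta$, $m$ and $l$, guarantees $\|x_i(K+1)-x^*\|\le\delta+E_K(R,\hat\delta)$.

Hence, for $N=1$ and $n\ge2K+2$, the minimax error at step $K+1$ is exactly $\delta+E_K(R,\delta)$.

*Proof of (a).* The construction adapts the chain of [5] and the resisting oracle of [11]. Here the disturbance helps to conceal the next link of the chain.

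Take a feasible point with $X_K>0$. Such points exist when $R>0$, and the case $R=0$ is immediate from (7). Put $T_k=X_k+Y_k>0$ and $T_k'=X_k+Y_{k-1}\ge T_k$. Since $U_k>0$, one has $H_k>0$. Define

$$\eta_k=\sqrt{H_k},\qquad\sigma_k=\min\{\max(\Pi_k,0),\,T_k'\}/\eta_k,\qquad\sigma_{K+1}=\sqrt{X_K},\qquad\eta_{K+1}=0.$$

Then $\sigma_k^2\le S_k$ for $k\le K$, so $\sum_{k\le K+1}\sigma_k^2\le R^2$. Moreover,

$$(1-\mu)(\sigma_k+\delta)\eta_k-\mu\eta_k^2\ge T_k. \tag{16}$$

Indeed, the left side is at least $U_k$ if $\Pi_k\le T_k'$, and at least $U_k-\Pi_k+T_k'$ otherwise. Both quantities are at least $T_k$ by (15).

Also $T_{k-1}\ge\sigma_k^2+T_k'\ge\sigma_k^2+\max\{\sigma_k\eta_k,T_k\}$ and $T_K=\sigma_{K+1}^2$. Backward induction gives

$$T_k\ge\sigma_{k+1}^2+\dots+\sigma_j^2+\sigma_j\eta_j\qquad(k<j\le K+1). \tag{17}$$

For orthonormal vectors $e_1,\dots,e_{K+1}$, put

$$w_j=\sum_{t\le j}\sigma_te_t+\eta_je_j,\qquad x^*=w_{K+1},\qquad\Omega_k=\operatorname{conv}\{w_1,\dots,w_k\}.$$

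Give every agent the objective

$$f(y)=\frac m2\|y-x^*\|^2+m\max_{w\in\Omega_{K+1}}\Big\{\langle x^*-w,y-x^*\rangle-\frac{\|x^*-w\|^2}{2(\kappa-1)}\Big\}.$$

The maximum is convex in $y$. It is attained at the projection $w(y)$ of $y^\circ=\kappa x^*-(\kappa-1)y$ onto $\Omega_{K+1}$. Hence $\nabla f(y)=m(y-w(y))$, and $f$ is $m$-strongly convex and $l$-smooth with minimizer $x^*$.

Suppose that $k\le K$ and $y=p-\delta e_k$, with $p\perp e_k,\dots,e_{K+1}$. Let $w$ be the projection of $y^\circ$ onto $\Omega_k$. Then

$$\langle y^\circ-w,e_k\rangle\ge(\kappa-1)(\sigma_k+\delta)-\eta_k,\qquad\langle y^\circ-w,e_t\rangle=\kappa\sigma_t\quad(t>k).$$

For $j>k$, inequalities (16) and (17) give

$$\langle y^\circ-w,w_j-w_k\rangle\le-\eta_k\big[(\kappa-1)(\sigma_k+\delta)-\eta_k\big]+\kappa T_k\le0.$$

Since $\langle y^\circ-w,w_j-w\rangle\le0$ for $j\le k$, it follows that the same holds for all $j$. Thus $w(y)=w\in\Omega_k$. Consequently $f(y)$ and $\nabla f(y)$ do not depend on the choice of $e_{k+1},\dots,e_{K+1}$.

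The vectors can therefore be chosen during the run. At step $k\le K+1$, choose $e_k$ orthogonal to its predecessors and to all aim points so far, which the dimension permits. Set $d_i(k)=-\delta e_k$ for all $i$. The measurements produced are those of the final function $f$, and

$$\langle x^*-x_i(K+1),e_{K+1}\rangle=\sqrt{X_K}+\delta.$$

Taking the supremum over feasible points proves (a). □

*Proof of (b).* The algorithm is read from the dual program. Its potential function follows the pattern of [14].

*Step 1: the coefficients.* Consider (15) with $\hat\delta$ in place of $\delta$. All inequalities are strict at $S_k=\Pi_k=H_k=0$, $Y_k=K-k$ and $X_k=-K-k$ for $k\ge1$. So optimal Lagrange multipliers exist and there is no duality gap.

Denote the four nonnegative multipliers at index $k$ by $B_{k-1},2\beta_k,2A_k,2D_k$, in the order of (15). Put $B_K=1$, $C_k=A_k+\beta_k$ and $\Gamma_k=\beta_1+\dots+\beta_k$. The coefficients of the free variables $X_k$ and $Y_k$ in the Lagrangian must vanish, which gives

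$$B_k=B_{k-1}+2\beta_k,\qquad A_k+D_k=\Gamma_{k-1}.$$

In particular $A_k\le\Gamma_{k-1}$. The remaining terms give

$$E_K(R,\hat\delta)^2=B_0R^2+\sum_{k=1}^KJ_k,\qquad J_k=\sup_{\mathcal K}\,\big[2C_kU(\Pi,H)-2A_k\Pi-B_{k-1}S\big]. \tag{18}$$

At step $k$ all agents aim at a common point $p_k$. Let $y_k$, $g_k$ and $\bar d_k=y_k-p_k$ be the means of their states, gradients and observer errors. Put $y_k^+=y_k-g_k/l$ and $\zeta_k=y_k-g_k/m-z_{k-1}$. With $z_0=a_0=0$ and the convention $0/0=0$, the algorithm is

$$\begin{cases}p_k=z_{k-1}+\dfrac{A_k}{(1-\mu)C_k}\,(a_{k-1}-z_{k-1}),\\[2mm] z_k=z_{k-1}+\big[(\beta_k+\mu C_k)\zeta_k+(1-\mu)C_k\bar d_k\big]/B_k,\\[1mm] a_k=\big[(\Gamma_{k-1}-A_k)a_{k-1}+C_ky_k^+\big]/\Gamma_k,\end{cases} \tag{19}$$

and finally $p_{K+1}=z_K$.

*Step 2: inequalities between the measurements.* Let $\ell=\kappa-1$ and

$$\phi(y)=\frac1{Nm}\sum_i[f_i(y)-f_i(x^*)]-\tfrac12\|y-x^*\|^2 .$$

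Then $0\le\phi(y)\le\frac\ell2\|y-x^*\|^2$, and $\phi$ is the mean of $N$ convex $\ell$-smooth functions. Let $\Lambda_k$ be the mean of their tangent planes at the points $x_i(k)$. Its slope is $\omega_k=g_k/m-y_k+x^*$. With $V_k=\frac1N\sum_i\|x_i(k)-y_k\|^2$ and $o_k=y_k-\omega_k/\ell$,

$$\Lambda_k(y)\le\phi(y)\le\Lambda_k(y)+\tfrac\ell2\big(\|y-y_k\|^2+V_k\big)=\frac{\psi_k}{1-\mu}+\tfrac\ell2\|y-o_k\|^2 .$$

The last equality defines a constant $\psi_k\ge0$.

Compare the lower bound at index $k$ with the upper bound at index $j$, at the point $y=o_j+\omega_k/\ell$. Since $y_k^+-x^*=(1-\mu)(o_k-x^*)$, this gives

$$\psi_k\le\psi_j+\langle\omega_k,y_k^+-y_j^+\rangle+\varepsilon_k,\qquad\varepsilon_k=\tfrac12(1-\mu)\ell V_k. \tag{20}$$

The bound $\phi(y)\le\frac\ell2\|y-x^*\|^2$ gives (20) also with $(0,x^*)$ in place of $(\psi_j,y_j^+)$.

*Step 3: the potential.* When $\Gamma_k>0$, the point $a_k$ is a convex combination of $y_1^+,\dots,y_k^+$. Let $\bar\psi_k$ be the same combination of $\psi_1,\dots,\psi_k$, and let $\bar\psi_k=0$ if $\Gamma_k=0$. Define

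$$\Phi_k=B_k\|z_k-x^*\|^2+2\Gamma_k\bar\psi_k .$$

Fix $k$, and put $\sigma=z_k-z_{k-1}$ and $\eta=\zeta_k-\sigma$. Then

$$x^*-z_{k-1}=\omega_k+\zeta_k,\qquad x^*-z_k=\omega_k+\eta,\qquad y_k^+-z_{k-1}=(1-\mu)(y_k-z_{k-1})+\mu\zeta_k.$$

By (20) and then (19),

$$\begin{aligned}\Gamma_k\bar\psi_k-\Gamma_{k-1}\bar\psi_{k-1}&\le\big\langle\omega_k,\ \beta_k(y_k^+-x^*)+A_k(y_k^+-a_{k-1})\big\rangle+C_k\varepsilon_k\\&=\big\langle\omega_k,\ B_k\sigma-2\beta_k\zeta_k-\beta_k\omega_k\big\rangle+C_k\varepsilon_k .\end{aligned}$$

Because $B_k=B_{k-1}+2\beta_k$, all terms containing $\omega_k$ cancel in the resulting bound for $\Phi_k-\Phi_{k-1}$. With $S=\|\sigma\|^2$ and $\Pi=\langle\sigma,\eta\rangle$,

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le B_k\|\eta\|^2-B_{k-1}\|\sigma+\eta\|^2+2C_k\varepsilon_k\\&=2C_k\big[(1-\mu)(\Pi-\langle\bar d_k,\eta\rangle)-\mu\|\eta\|^2+\varepsilon_k\big]-2A_k\Pi-B_{k-1}S.\end{aligned} \tag{21}$$

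The equality follows by taking the inner product of the second line of (19) with $B_k\eta$.

Let $t=\sqrt{2V_k}$, $\eta'=\ell t/2$ and $H=\|\eta\|^2+\eta'^2$. Then $(S,\Pi,H)\in\mathcal K$ and $\varepsilon_k=(1-\mu)t\eta'-\mu\eta'^2$. One has $\|\bar d_k\|^2+V_k\le\delta^2$, and $V_k=0$ if $N=1$. The Cauchy–Schwarz inequality therefore gives

$$t\eta'-\langle\bar d_k,\eta\rangle\le\hat\delta\sqrt H.$$

So the bracket in (21) is at most $U(\Pi,H)$, and $\Phi_k-\Phi_{k-1}\le J_k$. Summing and using (18) gives $\|z_K-x^*\|^2\le\Phi_K\le E_K(R,\hat\delta)^2$. Equation (7) completes the proof. □

**Corollary 3.9.** For all $K\ge1$,

$$E_K(R,\delta)\ge\min\Big\{\frac R{\sqrt2},\ \frac\rho2\sqrt{\frac\kappa K}\Big\}.$$

Hence, if $c\ge1$, $R>\sqrt2\,c\rho$ and $n\ge(N+1)(K+1)$, guaranteeing an error of at most $\delta+c\rho$ at step $K+1$ requires $K\ge\kappa/(4c^2)$.

*Proof.* Let $\eta=(\kappa-1)\delta/2=\rho\sqrt\kappa$ and $\sigma=\min\{\eta/(2K),R/\sqrt{2K}\}$. Take all $Y_k=0$, and for $k\ge1$ take $(S_k,\Pi_k,H_k)=(\sigma^2,\sigma\eta,\eta^2)$ and $X_k=(2K-k)\sigma^2$. Then $U_k-\Pi_k=\mu\eta(\eta-\sigma)\ge0$ and $X_k\le\Pi_k$. So (15) holds, with $X_K=K\sigma^2$. The last statement follows from Theorem 3.8(a). □

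**Remark 3.10.** The proof of Theorem 3.8 also covers $\delta=0$, where it recovers the minimax error of [5, 14] and the time scale is $\sqrt\kappa$. By Corollary 3.9, that time scale is lost near the optimal radius. On a digraph of diameter $D\ge1$, relaying the measurements gives the bound of Theorem 3.8(b) at step $KD+1$.

## 4. EXAMPLE STUDY

The values in this section are computed from the formulas above. They are not simulation results.

**Example 4.1.** Let $n=3$, $m_i=1$, $l_i=100$ and $\delta_i=1$. Then $\rho=4.95$, and (13) gives $5.04\le\mathcal R_i\le5.29$ for every order and every strongly connected graph. Algorithm (8) guarantees $5.95$, so no nonlinear design can improve this guarantee by more than 16%. With gradients available at arbitrary points, the radius would be $1$. The first example of [17] has $l_i=m_i$, the limiting case in which $\rho$ vanishes.

**Example 4.2.** Let all agents have the same $m$ and $l$, and let only agent 1 be disturbed, with $\delta_1=\delta$. Equation (5) becomes $(\kappa-1+2N)\rho=(\kappa-1)\sqrt{\rho^2+\delta^2}$, so

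$$\rho=\frac{(\kappa-1)\,\delta}{2\sqrt{N(\kappa-1+N)}} .$$

For $N\ll\kappa$, the influence of this one agent decays only like $N^{-1/2}$. For $\kappa=100$, $N=10$ and $n=3$, every undisturbed agent has $\mathcal R_i\ge1.22\,\delta$, which exceeds the disturbance bound itself.

## 5. CONCLUSIONS

For sampled agents that measure smooth strongly convex objectives at their own states, the scalar equation (5) determines the limit of disturbance rejection. It gives the exact dimension-free radius, which a linear algorithm attains on every strongly connected digraph, and it fixes the radius in each dimension $n\ge2$ up to $O(\rho/n^2)$. The same number governs Gaussian noise over exponentially long horizons. For one agent in high dimension, program (15) gives the minimax error at every step. The following questions remain open.

(i) What is the exact value of $\mathcal R_i$ within (13), and how does it change when objective values are not measured? The upper bound in (13) uses these values, whereas algorithm (8) does not.

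(ii) Can the factor $\sqrt2$ in Theorem 3.8(b) be removed for $N\ge2$?

(iii) What is the optimal radius when the state measurements are also noisy?
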